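# Sparse extended representations of unlimited size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of Nesterov's sparse subgradient method depends only logarithmically on the size of the problem. Hence it can process in polynomial time an extended formulation of exponential size, if the formulation is sparse and has a polynomial Euclidean condition number $K=LR/\epsilon$. We ask which convex sets have such formulations.

They include all small linear formulations and can be exponentially stronger. Some non-explicit polytopes in $\mathbb R^n$ have a formulation with bounded row capacity and polynomial $K$, although all their $1/n$-approximations have extension complexity $2^{\Omega(n)}$.

Nevertheless, we prove lower bounds that hold for *any number* of variables and constraints. Let a convex function with $r$-sparse subgradients represent the perfect matching polytope or the correlation polytope with accuracy $1/n$, or the positive semidefinite $n\times n$ matrices of unit trace with accuracy $1/n^2$. Then $r\log(2rK)=\Omega(n)$. For linear systems of row capacity $\kappa$, the complexity estimate $\kappa K^2$ of the method is $2^{\Omega(n)}$.

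**Keywords:** Huge-scale problems, sparse subgradients, extended formulations, condition number, lower complexity bounds.

## 1 Introduction

**Motivation.** Nesterov [12] showed that a subgradient step for $m$ linear inequalities costs $O(\kappa\log m)$ operations, where $\kappa$ is the row capacity of the matrix. The number of steps does not depend on the dimension. In the last section of [12], dense rows and columns are removed by adding variables. The price is an accumulation of errors, that is, a larger condition number.

There is no reason to stop at polynomially many new variables. For this method, a sparse, well-conditioned system with $2^n$ rows is still tractable. So it is natural to ask:

> *Which convex sets have a sparse, well-conditioned extended representation, if its size is not restricted at all?*

The theory of extended formulations, started by Yannakakis [17], counts inequalities. Exponential bounds are known for the correlation polytope [7], for the matching polytope [15], and for their approximations [1, 2, 16]. Polyhedral approximations of the semidefinite cone are treated in [1]. The bounds for semidefinite formulations restrict the number of blocks [6] or the matrix order [11]. None of these results excludes a huge formulation that the method of [12] solves quickly. Sparse approximations of polyhedra [3] and the conditioning of stretched linear equations [8] have also been studied, but we have not found the above question in the literature.

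In this paper we show that the question does not reduce to counting inequalities, since a huge sparse system can store and consult an arbitrary table. We then show that this extra power does not help for three classical sets (see Table 1).

| Set | Inequalities needed in an extended formulation | Best $K$ at bounded capacity, any size |
|---|---|---|
| Polytope of Corollary 1 | $2^{\Omega(n)}$ | $O(n^{4.5})$ |
| Correlation polytope | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Perfect matching polytope | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Semidefinite matrices of unit trace | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |

Table 1. The accuracy is $1/n$, and $1/n^2$ in the last row. The last column is proved below.

The lower bounds rest on the following observation. A lifted point of moderate Euclidean norm has few large entries, and a sparse subgradient reads few entries. After hashing the indices, the two can be compared by a short randomized protocol, whatever the dimension is. The link between formulations and protocols is due to [17, 5]. Our protocols make errors and use shared randomness, so they do not produce a small linear program. However, they are subject to the rectangle bounds of communication complexity.

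**Contents.** Section 2 defines sparse representations and shows that they include the small linear formulations. Section 3 gives the exponential separation. In Section 4 we turn a sparse representation into a combination of rectangles. Section 5 provides the rectangle inequalities, and Section 6 proves the lower bounds. In Section 7 we discuss their scope.

**Notation.** The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $p(z)$ is the number of nonzero entries of $z$. For a matrix $B$ with rows $B_v$, the *row capacity* [12] is
$$\kappa(B)=\max_v\sum_{j:\,B_{v,j}\ne0}p(Be_j).$$
It bounds the number of nonzeros in every row and every column. The *extension complexity* $\mathrm{xc}(P)$ is the least number of facets of a polytope having $P$ as an affine image.

## 2 Sparse representations of convex sets

Let $P\subset\mathbb R^n$ be a nonempty convex compact set, and let $\delta>0$.

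**Definition 1** A convex function $F(z)$, $z=(x,y)\in\mathbb R^n\times\mathbb R^N$, is a *$\delta$-representation* of $P$ with *sparsity* $r\ge1$ and *condition number* $K\ge1$ if there are $L,R,\epsilon>0$ with $LR/\epsilon\le K$ such that:

(a) At every point, $F$ has a subgradient $F'(z)$ with $p(F'(z))\le r$ and $\|F'(z)\|\le L$.

(b) Every $x\in P$ has a *lift* $z=(x,y)$ with $F(z)\le0$ and $\|z\|\le R$.

(c) If $F(x,y)\le\epsilon$ and $\|(x,y)\|\le2R$, then $\mathrm{dist}(x,P)\le\delta$.

The representation is *linear of capacity* $\kappa$ if $F(z)=\max_{1\le v\le m}[\langle B_v,z\rangle-d_v]$ with $\|B_v\|\le L$ and $\kappa(B)\le\kappa$.

The numbers $N$ and $m$ are arbitrary, and the ratio $\delta/\epsilon$ measures the accumulation of errors.

These are the properties used by Polyak's method
$$z_0=0,\qquad z_{k+1}=z_k-\frac{F(z_k)}{\|F'(z_k)\|^2}F'(z_k).\tag{2.1}$$
While $F(z_k)>\epsilon$, each step decreases the squared distance to every lift by at least $\epsilon^2/L^2$. Hence the iterates stay in the ball of radius $2R$, and the method stops after at most $K^2$ steps.

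To test whether $\max_{x\in P}\langle c,x\rangle\ge t$, where $\|c\|=1$, we add the piece $L(t-\langle c,x\rangle)$. This multiplies the capacity by at most $2n$. In the linear case, once the tree of maxima of [12] is initialized at the origin, each step costs $O(n\kappa\log m)$ operations. Thus the complexity estimate is governed by $\kappa K^2$.

Let us check that small formulations are a particular case, however badly they are scaled. The normalization below is similar to that of [14].

**Lemma 1** *Let a polytope $P$ lie in the ball $\|x\|\le\rho$, $\rho\ge1$, and let $\mathrm{xc}(P)\le M$. For every $\delta\in(0,1]$ it has a linear $\delta$-representation with $\kappa\le18$ and $K\le(2nM\rho)^{O(1)}/\delta$.*

**Proof:**
We may assume that $P$ is not a point. Using the facet slacks as coordinates, write $P$ as an affine image of $\Pi=\mathcal A\cap\mathbb R^M_+$, where $\mathcal A$ is an affine subspace and $\max_\Pi w_j=1$ for all $j$. The average $w^0$ of the $M$ maximizers has all entries at least $1/M$. So $\Pi$ contains the ball of radius $1/M$ around $w^0$ in $\mathcal A$.

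Let $E$ be the orthogonal projector with kernel $\mathcal A-w^0$. Then $P$ is described by
$$w\ge0,\qquad E(w-w^0)=0,\qquad x=x^0+T(w-w^0),\tag{2.2}$$
where $x^0\in P$, $TE=0$ and $\|T\|\le2\rho M$ in the operator norm.

Suppose each scalar condition in (2.2) is violated by at most $\beta$. The projection $w'$ of $w$ onto $\mathcal A$ has entries at least $-\beta'$, where $\beta'=2\sqrt M\beta$. Therefore $(w'+M\beta'w^0)/(1+M\beta')\in\Pi$. The image of this point is within $\sqrt n\beta+2\rho M\beta'$ of $x$.

Now apply the construction of [12, Section 8]. Replace each variable by a chain of equal copies, and each row by a chain of partial sums. Write every equation as two inequalities. Then rows have at most three nonzeros and columns at most six. The coefficients, the norms of the lifts and the accumulated errors are all polynomial in $n,M,\rho$. □

## 3 Representations that store a table

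For $n\ge3$ and an arbitrary $\mathcal X\subseteq\{0,1\}^n$, consider the cube with the vertices in $\mathcal X$ cut off:
$$P_{\mathcal X}=\{x\in[0,1]^n:\ \|x-\xi\|_1\ge1\ \ \forall\xi\in\mathcal X\}.$$

**Theorem 1** *For every $\mathcal X$ and $\delta\in(0,1]$, the polytope $P_{\mathcal X}$ has a linear $\delta$-representation with $\kappa\le12$, $K=O(n^{3.5}/\delta)$ and $\log m=O(n)$.*

**Proof:**
Denote $\ell_{k,0}(x)=x_k$ and $\ell_{k,1}(x)=1-x_k$. For each binary string $\tau$ of length $|\tau|\le n$, introduce a variable $y_\tau$ and variables $u_{\tau,k,c}$, where $|\tau|<k\le n$ and $c\in\{0,1\}$. Let $F$ be the maximal violation in the system
$$\begin{aligned}
&0\le x_k\le1,\qquad u_{\emptyset,k,c}\le\ell_{k,c}(x),\qquad u_{\tau e,k,c}\le u_{\tau,k,c}\quad(e\in\{0,1\}),\\
&y_\emptyset\ge1,\qquad y_{\tau c}\ge y_\tau-u_{\tau,|\tau|+1,c},\qquad y_\xi\le0\quad(\xi\in\mathcal X).
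\end{aligned}\tag{3.1}$$
Each row has at most three nonzeros, equal to $\pm1$, and each column has at most four. Thus $L=\sqrt3$ and $\kappa\le12$.

For $x\in P_{\mathcal X}$, put
$$y_\tau=\max\Big\{0,\ 1-\sum_{k\le|\tau|}\ell_{k,\tau_k}(x)\Big\}.$$
Call $\tau$ *active* if $y_\tau>0$. Put $u_{\tau,k,c}=\ell_{k,c}(x)$ for active $\tau$, and $u_{\tau,k,c}=0$ otherwise. Prefixes of an active string are active, so (3.1) holds.

Two active strings of the same length are at Hamming distance less than two. Since the graph of the cube has no triangles, there are at most two active strings of each length. Hence
$$\|z\|^2\le n+2(n+1)+n(n+1)\le(n+2)^2,$$
and we can take $R=n+2$.

Now let $F(z)\le\epsilon$. Then $u_{\tau,k,c}\le\ell_{k,c}(x)+(|\tau|+1)\epsilon$. Summing the inequalities for $y$ along the prefixes of $\xi\in\mathcal X$, we get
$$\sum_{k=1}^n\ell_{k,\xi_k}(x)\ \ge\ 1-\Big(2+n+\tfrac{n(n+1)}2\Big)\epsilon\ \ge\ 1-\beta,\qquad\beta=\tfrac12(n+2)^2\epsilon .$$
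At the center $\bar x$ of the cube, all inequalities defining $P_{\mathcal X}$ have slack at least $1/2$. Therefore $x'=(x+2\beta\bar x)/(1+2\beta)\in P_{\mathcal X}$, and
$$\|x-x'\|=2\beta\|x'-\bar x\|\le\beta\sqrt n.$$
It remains to choose $\epsilon$ from $\beta\sqrt n=\delta$. □

Hrubeš and Talebanfard [9] proved, by counting, that there are sets $A\subseteq\{0,1\}^n$ for which every polytope $Q$ with $Q\cap\{0,1\}^n=A$ has $\mathrm{xc}(Q)=2^{\Omega(n)}$.

**Corollary 1** *There are polytopes $P\subseteq[0,1]^n$ with a linear $1/n$-representation having $\kappa\le12$ and $K=O(n^{4.5})$, such that every polytope $Q$ containing $P$ and lying within distance $1/n$ of $P$ has $\mathrm{xc}(Q)=2^{\Omega(n)}$.*

**Proof:**
Take $\mathcal X=\{0,1\}^n\setminus A$ and $P=P_{\mathcal X}$. Then $A\subseteq P$, and the points of $\mathcal X$ are at distance at least $n^{-1/2}$ from $P$. So $Q\cap\{0,1\}^n=A$. □

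Thus a lower bound on extension complexity does not by itself bound the condition number.

## 4 From sparse subgradients to rectangles

Fix finitely many points $x_j\in P$ and vectors $a_i$ with $\|a_i\|\le1$. Define the *slack matrix*
$$S_{i,j}=b_i-\langle a_i,x_j\rangle,\qquad b_i=\max_{x\in P}\langle a_i,x\rangle .$$

A *rectangle* is the 0/1 indicator matrix of a set of the form (some rows) × (some columns). For a nonnegative matrix $\tilde S$, let $w(\tilde S)$ be the least sum of coefficients in a representation of $\tilde S$ as a nonnegative combination of rectangles. This function is convex and positively homogeneous. Its minimum over the entrywise approximations of $S$ is a version of the smooth rectangle bound (see [10]).

Let $F$ be a $\delta$-representation of $P$. Dividing $F$ and $\epsilon$ by $L$, we assume in this section that $L=1$. Let $z_j$ be a lift of $x_j$.

**Lemma 2** *There is a finite family of affine functions $s_v(z)=d_v-\langle B_v,z\rangle$, with $\|B_v\|\le1$, $p(B_v)\le r$ and $0\le s_v(z_j)\le3R$, and there are multipliers $\lambda_{i,v}\ge0$, such that*
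$$\Lambda_i\stackrel{\rm def}=\sum_v\lambda_{i,v}\le\frac{2\delta}\epsilon,\qquad\Big|S_{i,j}-\sum_v\lambda_{i,v}s_v(z_j)\Big|\le2\delta.\tag{4.1}$$
*In the linear case, the $B_v$ are rows of the given system.*

**Proof:**
By (a), $F$ is 1-Lipschitz. Let the functions $-s_v$ be its linearizations at the points of a finite $\epsilon/4$-net of the ball $\|z\|\le2R$. In the linear case, take the given rows instead. Then $-s_v\le F$ everywhere, and $F\le\max_v(-s_v)+\epsilon/2$ on the ball. By (c),
$$\max\{\langle a_i,x\rangle:\ s_v(z)\ge-\epsilon/2\ \ \forall v,\quad\|z\|\le2R\}\ \le\ b_i+\delta.\tag{4.2}$$
The constraints with $d_v>2R$ are redundant in (4.2), and we delete them. For the others, $0\le s_v\le3R$ at every lift.

Any lift satisfies the Slater condition for (4.2). Let $\lambda_{i,v}$ be the optimal multipliers of its linear constraints, and put $g=(a_i,0)-\sum_v\lambda_{i,v}B_v$. By strong duality,
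$$\gamma\stackrel{\rm def}=b_i+\delta-2R\|g\|-\sum_v\lambda_{i,v}(d_v+\epsilon/2)\ge0.$$
For every $z=(x,y)$ we have the identity
$$b_i+\delta-\langle a_i,x\rangle=\sum_v\lambda_{i,v}s_v(z)+\Big[\gamma+\tfrac\epsilon2\Lambda_i+2R\|g\|-\langle g,z\rangle\Big].\tag{4.3}$$
Substituting a lift of a point with $\langle a_i,x\rangle=b_i$, we obtain $\gamma+\frac\epsilon2\Lambda_i+R\|g\|\le\delta$. This gives the bound on $\Lambda_i$. It also shows that, at every lift, the bracket in (4.3) lies in $[0,3\delta]$. This proves (4.1). □

The next theorem eliminates the size of the representation.

**Theorem 2** *If $P$ has a $\delta$-representation with sparsity $r$ and condition number $K$, then there is a nonnegative matrix $\tilde S$ with $|\tilde S_{i,j}-S_{i,j}|\le3\delta$ for all $i,j$, and*
$$w(\tilde S)\le\delta\,(7rK)^{5r}.\tag{4.4}$$
*If the representation is linear of capacity $\kappa$, there is such a matrix with*
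$$w(\tilde S)\le10^5\,\delta\,\kappa^2K^5.\tag{4.5}$$

**Proof:**
Consider two players with shared randomness. The first knows $i$ and the second knows $j$. The first sends one of $M_1$ messages, the second sends one of $M_2$ replies, and the first outputs a number in $[0,T]$.

For fixed randomness, each pair (message, reply) occurs on a rectangle, and on this rectangle the output depends only on $i$. Splitting the output into its level sets, we see that the matrix of outputs has $w\le M_1M_2T$. By convexity, the matrix $\tilde S$ of expected outputs obeys the same bound.

In both protocols below, the first player draws $v$ with probability $\lambda_{i,v}/\Lambda_i$ and obtains an estimate of $s_v(z_j)$. She clips it to $[0,3R]$, which does not increase its error, and multiplies it by $\Lambda_i$. If $\Lambda_i=0$, she outputs zero. Thus
$$T=3R\cdot\frac{2\delta}\epsilon\le6\delta K.$$
It suffices to make the estimate accurate within $\epsilon/4$, except with probability $1/(12K)$. Indeed, then
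$$\Big|\tilde S_{i,j}-\sum_v\lambda_{i,v}s_v(z_j)\Big|\le\frac{2\delta}\epsilon\cdot\frac\epsilon4+\frac{6\delta K}{12K}=\delta,$$
and (4.1) gives the error $3\delta$.

*General case.* The second player rounds the entries of $z_j$ towards zero to multiples of $\theta=\epsilon/(4\sqrt r)$. The resulting vector $\bar z$ satisfies
$$|\langle B_v,z_j-\bar z\rangle|\le\sqrt r\,\theta=\epsilon/4,\qquad p(\bar z)\le R^2/\theta^2\le16rK^2 .$$
Its entries take at most $9\sqrt rK$ possible values.

The players hash all coordinate indices independently and uniformly into $H=\lceil192r^2K^3\rceil$ buckets. The first player sends the buckets of $r$ indices, repetitions allowed, that cover the support of $B_v$. For each of these buckets, the second player returns the first nonzero entry of $\bar z$ in it, or zero if there is none.

A returned value is wrong only if the requested index shares its bucket with another index from the support of $\bar z$. Hence the first player learns $\langle B_v,\bar z\rangle$, except with probability $r\cdot16rK^2/H\le1/(12K)$. Finally,
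$$M_1M_2T\le\big(193r^2K^3\cdot9\sqrt rK\big)^r\cdot6\delta K\le\delta(7rK)^{5r}.$$

*Linear case.* Now $r\le\kappa$. The second player forms $\bar z$ with $\theta=\epsilon/(8\sqrt\kappa)$, and rounds each number $\langle B_v,\bar z\rangle$ towards zero to a multiple of $\epsilon/8$. The rounded numbers are within $\epsilon/4$ of $\langle B_v,z_j\rangle$ and take at most $17K$ values. At most $\kappa\,p(\bar z)\le64\kappa^2K^2$ of them are nonzero.

The players hash the *row* indices into $H=\lceil768\kappa^2K^3\rceil$ buckets. The first player sends only the bucket of $v$, and the second returns the first nonzero rounded number in it, or zero. The failure probability is again at most $1/(12K)$, and
$$M_1M_2T\le769\kappa^2K^3\cdot17K\cdot6\delta K\le10^5\delta\kappa^2K^5.\qquad\square$$

## 5 Two inequalities for rectangles

Since $\tilde S$ need not vanish where $S$ does, we need inequalities that hold for all rectangles. The first one is Razborov's lemma [13] (see also [1]).

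Let $n=4l-1$. Denote by $\nu_0$ and $\nu_1$ the uniform distributions on the pairs of $l$-subsets of $\{1,\dots,n\}$ with intersection of size $0$ and $1$. There are absolute constants $c_0\in(0,1]$ and $c_1>0$ such that, for large $n$ and every rectangle $\mathcal R$,
$$\nu_1(\mathcal R)\ge c_0\,\nu_0(\mathcal R)-2^{-c_1n}.\tag{5.1}$$

The second inequality concerns matchings. The notation for it is local to this section. Put $k=291$, let $q$ be odd, and let
$$n=2k+3q(k-3),\qquad t=3+(k-3)(q+1)/2.$$
Consider the pairs $(U,M)$, where $U$ is a set of $t$ vertices and $M$ is a perfect matching of the complete graph on $n$ vertices. Let $\mu_l$ be the uniform distribution on the pairs for which exactly $l$ edges of $M$ leave $U$.

Rothvoss [15] proved the following inequality for rectangles with $\mu_1(\mathcal R)=0$. The argument below is his. We give it in full in order to keep track of the term with $\mu_1$.

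**Lemma 3** *There are absolute constants $C_2,c_2>0$ such that, for large $q$ and every rectangle $\mathcal R=\mathcal U\times\mathcal M$,*
$$\mu_3(\mathcal R)\le\frac{\mu_k(\mathcal R)}{k-1}+C_2\,\mu_1(\mathcal R)+2^{-c_2n}.\tag{5.2}$$

**Proof:**
*1. Random partition.* Let $\mathcal T$ be a uniformly random partition of the vertices into blocks $A_1,\dots,A_q$ of size $k-3$, blocks $B_1,\dots,B_q$ of size $2(k-3)$, and sets $C,D$ of size $k$. Let $\Phi$ be a uniform perfect matching between $C$ and $D$, and let $H\subset\Phi$ be a uniform triple of its edges. Denote by $C'$ and $D'$ the parts of $C$ and $D$ not covered by $H$.

For a perfect matching $J$ of $C\cup D$, let $\pi(J)$ be the probability that $J$, completed by independent uniform perfect matchings of all blocks, belongs to $\mathcal M$. Let $\bar\pi(H)$ be the average of $\pi(J)$ over all $J\supset H$. Let $\hat\pi(H)$ be the average over those $J\supset H$ that have no edge between $C'$ and $D'$.

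Let $u(H)$ be the probability that the union of $C\setminus C'$ with $(q+1)/2$ random $A$-blocks belongs to $\mathcal U$. Let $u(C)$ be the same probability for $C$ and $(q-1)/2$ random $A$-blocks.

For two edges $e=cd$ and $e'=c'd'$ of $H$, let $\Phi_{e,e'}$ be obtained from $\Phi$ by replacing them with $cc'$ and $dd'$. Vertex permutations act transitively on the support of each $\mu_l$. Therefore, with $e,e'$ a random pair of edges of $H$,
$$\begin{gathered}
\mu_3(\mathcal R)=\mathbb E\,u(H)\hat\pi(H)=\mathbb E\,u(H)\bar\pi(H),\\
\mu_k(\mathcal R)=\mathbb E\,u(C)\pi(\Phi),\qquad\mu_1(\mathcal R)=\mathbb E\,u(H)\pi(\Phi_{e,e'}).
\end{gathered}$$
Call $(\mathcal T,H)$ *good* if both of the following conditions hold:
$$\tfrac12\bar\pi(H)\le\pi(J)\le2\bar\pi(H)\quad\forall J\supset H,\tag{5.3}$$
$$\tfrac12u(C)\le u(H)\le2u(C).\tag{5.4}$$

*2. Good pairs.* Fix $\mathcal T$ and $\Phi$. Every good $H\subset\Phi$ satisfies $u(H)\hat\pi(H)\le8u(C)\pi(\Phi)$.

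If every two good triples share at least two edges, then there are at most $3k$ good triples. Their proportion is then at most $18/((k-1)(k-2))$.

Otherwise, there are good triples $H,H'$ and two edges $e,e'\in H\setminus H'$. Both $\Phi$ and $\Phi_{e,e'}$ contain $H'$. Hence $u(C)\pi(\Phi)\le8u(H)\pi(\Phi_{e,e'})$. We bound the last product by the sum over all $3\binom k3$ choices of $(H,\{e,e'\})$.

Combining the two cases, we get
$$\mathbb E\big[1_{\rm good}\,u(H)\hat\pi(H)\big]\le\frac{144\,\mu_k(\mathcal R)}{(k-1)(k-2)}+192\binom k3\mu_1(\mathcal R).\tag{5.5}$$

*3. An entropy bound.* Let $s$ be the number of perfect matchings on $2(k-3)$ points. Put $\theta=1/(8s)$ and $c=\theta/(35s^2)$. Let $\mathcal Y$ be a subset of density at least $2^{-cd}$ in a product of $d$ sets, each of size at most $s$. Call a coordinate *balanced* if its marginal under the uniform distribution on $\mathcal Y$ is pointwise between $0.9$ and $1.1$ times uniform.

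By subadditivity of entropy, the divergences of the marginals from uniform sum to at most $cd\ln2$. By Pinsker's inequality, an unbalanced coordinate contributes at least $0.02/s^2$. So at most $\theta d$ coordinates are unbalanced.

*4. Failure of (5.3).* Condition on $H$ with its ends in $C$ marked, on the $A$-blocks, and on the unordered family $\{B_1,\dots,B_q,C'\cup D'\}$. This fixes $u(H)$ and $\bar\pi(H)$, while $C'\cup D'$ is a uniformly random member of the family.

The number $\bar\pi(H)$ is the density of $\mathcal M$ in a product of $2q+1$ sets of matchings. Condition (5.3) holds if the coordinate $C'\cup D'$ is balanced. Hence, if $\bar\pi(H)\ge2^{-c(2q+1)}$, it fails with probability at most $2\theta$. Since $\hat\pi\le s\bar\pi$, the pairs violating (5.3) contribute to $\mathbb E\,u(H)\hat\pi(H)$ at most
$$2\theta s\,\mu_3(\mathcal R)+s\,2^{-c(2q+1)}.$$

*5. Failure of (5.4).* Condition on $H$ with its ends in $C$ marked, on $D'$, on the $B$-blocks, and on the unordered family $\{A_1,\dots,A_q,C'\}$. This fixes $\hat\pi(H)$, while the position $i$ of $C'$ in the family is uniform.

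Let $\mathcal Y\subset\{0,1\}^{q+1}$ consist of the selections of exactly half of the family whose union with $C\setminus C'$ belongs to $\mathcal U$. Let $\bar u$ be the density of $\mathcal Y$ in the middle layer of the cube. Then
$$u(H)=2\bar u\Pr\nolimits_{\mathcal Y}[y_i=0],\qquad u(C)=2\bar u\Pr\nolimits_{\mathcal Y}[y_i=1].$$
In particular, $u(H)\le2\bar u$, and the mean of $u(H)$ over $i$ is $\bar u$. Condition (5.4) holds if $i$ is balanced. The density of $\mathcal Y$ in the whole cube is at least $\bar u/(q+2)$. So the pairs violating (5.4) contribute at most
$$2\theta\,\mu_3(\mathcal R)+2(q+2)\,2^{-c(q+1)}.$$

Finally, $2\theta s+2\theta\le1/2$ and $288<k-2$. Adding the last two bounds to (5.5), we obtain (5.2). □

## 6 Lower bounds on the condition number

Let $\mathrm{PM}_n$, for even $n$, be the convex hull of the perfect matchings of the complete graph on $n$ vertices. Let
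$$\mathrm{COR}_n=\mathrm{conv}\{bb^T:\ b\in\{0,1\}^n\},\qquad\mathrm{SP}_n=\{X\in\mathbb R^{n\times n}:\ X=X^T\succeq0,\ \mathrm{tr}\,X=1\}.$$
Put $n_\delta=\min\{n,\delta^{-1}\}$ for the first two sets, and $n_\delta=\min\{n,\delta^{-1/2}\}$ for the third.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Every $\delta$-representation of $\mathrm{PM}_n$, $\mathrm{COR}_n$ or $\mathrm{SP}_n$, in any number of variables, with sparsity $r$ and condition number $K$, satisfies*
$$r\log_2(7rK)\ge c\,n_\delta.\tag{6.1}$$
*If it is linear of capacity $\kappa$, with any number of rows, then*
$$\kappa K^2\ge c\,2^{c\,n_\delta}.\tag{6.2}$$

**Proof:**
By decreasing $c$, we may assume that $n_\delta$ exceeds any given constant. For each set we exhibit a slack matrix $S$ such that every nonnegative $\tilde S$ within $3\delta$ of $S$ has
$$w(\tilde S)\ge\delta\,2^{\Omega(n_\delta)}.\tag{6.3}$$
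Then (4.4) gives (6.1). Inequality (4.5) gives (6.2), since $\kappa^2K^5\le(\kappa K^2)^{5/2}$.

*Correlation polytope and semidefinite matrices.* We use the slack matrices of [7, 1]. Let $n'=4l-1<n$. Let $a,b$ run over the 0/1 vectors with $l$ ones, all among the first $n'$ positions.

- For $\mathrm{COR}_n$, take the points $bb^T$ and the unit normals $(2\,\mathrm{diag}(a)-aa^T)/l$. Put $\sigma=l$.
- For $\mathrm{SP}_n$, take the points $(1,b)(1,b)^T/(l+1)$ and the unit normals $-(-1,a)(-1,a)^T/(l+1)$. Put $\sigma=(l+1)^2$.

In both cases
$$\sigma S_{a,b}=(1-\langle a,b\rangle)^2 .$$
Choose the largest $n'$ for which $3\delta\sigma\le c_0/4$. Then $n'=\Omega(n_\delta)$. The mean of $\sigma\tilde S$ is at least $1-c_0/4$ under $\nu_0$ and at most $c_0/4$ under $\nu_1$. Summing (5.1) over an optimal decomposition of $\sigma\tilde S$ into rectangles, we get
$$\sigma\,w(\tilde S)\,2^{-c_1n'}\ge c_0(1-c_0/4)-c_0/4\ge c_0/2 .$$
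Since $\sigma\le c_0/(12\delta)$, this proves (6.3).

*Matching polytope.* Let $n'\le n$ be the largest number of the form used in Lemma 3 for which
$$\eta\stackrel{\rm def}=6n'\delta\le\frac1{2C_2+4}.$$
Then $n'=\Omega(n_\delta)$. Fix a perfect matching of the last $n-n'$ vertices. As points, take its completions by the perfect matchings $M$ of the first $n'$ vertices. For each $t$-subset $U$ of the first $n'$ vertices, take the inequality
$$\frac1{n'}\sum_{e\subset U}x_e\le\frac{t-1}{2n'}.$$
It is valid and tight for $\mathrm{PM}_n$, and its normal has norm at most one. If $l$ edges of $M$ leave $U$, then $2n'S_{U,M}=l-1$.

So the mean of $2n'\tilde S$ under $\mu_l$ is within $\eta$ of $l-1$. Summing (5.2) over an optimal decomposition, we get
$$2n'\,w(\tilde S)\,2^{-c_2n'}\ge(2-\eta)-(1+\eta)-C_2\eta\ge\tfrac12 .$$
Since $4n'\delta\le1$, this proves (6.3). □

**Corollary 2** *For $\mathrm{PM}_n$ and $\mathrm{COR}_n$, the least condition number of a linear $1/n$-representation with $\kappa\le18$ is $2^{\Theta(n)}$.*

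**Proof:**
The lower bound is (6.2). The polytope $\mathrm{COR}_n$ has $2^n$ vertices, and $\mathrm{PM}_n$ has at most $2^n+n^2$ facets by Edmonds' theorem [4]. So the upper bound follows from Lemma 1. □

By Lemma 1, Theorem 3 implies the known $2^{\Omega(n)}$ bounds on the size of approximate linear formulations at the accuracies of Table 1. By Corollary 1, it does so in an exponentially stronger model.

Inequality (6.1) also covers nonlinear constraints and places no restriction on how often a variable is used. If $n_\delta=n$ and $K$ is polynomial in $n$, then the sparsity must be $\Omega(n/\log n)$. For example, let $F$ be a maximum of affine functions with $O(s^2)$ nonzeros and of the largest eigenvalues of $s\times s$ symmetric blocks of variables. Then $r=O(s^2)$. Hence $s=\Omega(\sqrt{n/\log n})$, however many blocks are used.

## 7 Discussion

The accumulation of errors observed in [12] is only polynomial when one starts from a small linear program. For the three sets of Section 6, bounded capacity forces an exponential condition number, and no number of additional variables can repair this. The obstruction is not computational hardness, since linear optimization over $\mathrm{PM}_n$ and $\mathrm{SP}_n$ is tractable. It comes from sparsity: the function $\mathrm{dist}(\cdot,P)$ is a well-conditioned representation of each of these sets, but its subgradients are dense.

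Theorem 3 bounds the condition number, and hence the complexity estimate of method (2.1). It does not bound the running time of arbitrary algorithms on these formulations.

Three questions remain open here.

- Corollary 1 relies on counting. It would be interesting to have an explicit polytope with the same property.
- Inequality (6.1) is sharp for the two polytopes at accuracy $1/n$ and bounded $r\ge3$. We do not know the exact trade-off for growing $r$.
- We have no converse to Theorem 2. A converse would characterize the sets accessible to sparse subgradient methods, as the theorem of Yannakakis does for small linear programs.
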